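# Spontaneous Symmetry Breaking and the Maximal Size of Smoothed Correlators for Two Droplet Coulomb Gases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regular hermitian matrix models with two symmetric cuts, the smoothed two point correlator is universal and of order $N^{-2}$. We determine how much of this survives for complex eigenvalues with repulsion exponent $\beta$ and an arbitrary weight. For every $\beta>0$ and every weight on a fixed compact set, $C^2$ linear statistics fluctuate by at most $O(\log N)$. For every $\beta$ above an absolute constant we construct an even, $N$ dependent weight on two discs which attains this order by breaking the $Z_2$ symmetry spontaneously. The largest possible correlator between the discs is then of order $(\log N)^2/N^2$. For the same $\beta$, a generic fixed even continuous potential breaks the symmetry along a subsequence of $N$, with an arbitrarily slowly growing loss in the order $\log N$.

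## 1. Introduction

Smoothed eigenvalue correlators of hermitian matrix models are remarkably insensitive to the potential. For a single cut they are of order $N^{-2}$ and depend only on the endpoints [1]. Deo [2] extended this to even polynomial potentials with two symmetric cuts, and proposed complex matrix models as a further direction. The two cut answer depends on the parity of $N$ [3], because the number of eigenvalues in a cut has discrete Gaussian fluctuations of order one [4, 5]. For real eigenvalues and regular analytic potentials this picture has been proved for every exponent $\beta$ [6]. Whether the $Z_2$ symmetry of a double well can break spontaneously is discussed in [3, 7].

For complex eigenvalues the cuts become droplets of a two dimensional Coulomb gas. For regular potentials and suitable test functions, Gaussian fluctuations of order one were established in [8] for $\beta=2$ and in [9] for all $\beta$. A discrete Gaussian term for disconnected droplets was found at $\beta=2$ in [10], and is expected in general [11, Section 10.2]. Berman [12] proved sub-Gaussian inequalities for $\beta\le2$, under assumptions on the potential, and noted that his inequality does not extend to $\beta>2$. General energy estimates give concentration on the much larger scale $\sqrt{N\log N}$ [13].

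At $\beta=2$ the order $N^{-2}$ requires no regularity at all. It follows from orthogonal polynomials for every weight on a fixed compact set, as recalled in Section 7. This order of magnitude is the least that one would ask of a statement about arbitrary potentials.

The present paper shows that in the plane it fails for large $\beta$, and finds the order which replaces it. We construct an even weight for which one of two mirror image droplets, chosen at random, holds at least $c\log N$ more eigenvalues than the other. We also prove that no weight produces fluctuations of larger order. To our knowledge, neither an example with unbounded fluctuations of a fixed smooth statistic at fixed $\beta$, nor the uniform logarithmic bound, has been given before.

The example is a network of thin rods, each carrying a half filled lattice gas. At low temperature a rod has two ordered states, which look from outside like opposite systems of fractional charges. Disturbing this order costs an energy of order $\log N$. The rods are locked to each other through their fractional charges, and together they create a voltage of order $\log N$ with a random sign. This voltage drives eigenvalues from one droplet to the other.

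The tools come from several sources. Ordering of the half filled lattice log-gas was studied in [14], and rigorous results for related inverse square chains are in [15]. We reflect height functions as in [16], compare with percolation as in [17], and adapt the renormalization argument of [18, 19]. The representation of the interaction by discs is of Fefferman–de la Llave type [20]. Tails are controlled by Borell's argument [21] combined with the discrete Prékopa–Leindler inequality [22], which was applied to lattice Coulomb gases in [23]. The upper bound is related to the Lagrange interpolation method of [24].

Section 2 fixes the notation and states the results. Section 3 defines the weight. Sections 4 and 5 show that a single rod is ordered, and Section 6 treats the network. Section 7 proves the upper bound on correlation functions, and Section 8 passes to a fixed potential. Section 9 contains concluding remarks.

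## 2. Notation, Conventions and Results

The partition function is
$$
Z=\int\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^N d\sigma(\lambda_i),\qquad \lambda_i\in\mathbb C. \tag{2.1}
$$
The *weight* $\sigma$ is a finite positive measure with $0<Z<\infty$. It is *even* if it is invariant under $z\mapsto-z$. For $\beta=2$, the weight $e^{-NV}dx$ on the line gives the hermitian model, and $e^{-NV}d^2z$ gives the normal matrix model.

Let $\hat\rho=N^{-1}\sum_i\delta_{\lambda_i}$, and let $\rho_c$ be its connected two point function. For real $f$ put $X_f=\sum_i f(\lambda_i)$, so that
$$
\operatorname{Var}X_f=N^2\iint f(\mu)f(\nu)\,\rho_c(d\mu,d\nu). \tag{2.2}
$$

Fix a closed disc $E_+$ in the open right half plane, and put $E_-=-E_+$ and $E=E_+\cup E_-$. The order parameter $Q$ is the number of eigenvalues in the right half plane minus the number in the left. For a weight on $E$,
$$
N^2\rho_c(E_+\times E_-)=-\tfrac14\operatorname{Var}Q. \tag{2.3}
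$$

**Theorem 1.** *There is an absolute constant $\beta_0$ with the following property. For each $\beta\ge\beta_0$ there is $c=c(\beta,E)>0$ such that, for every large $N$, some even weight on $E$ and some integer $M\ge c\log N$ satisfy*
$$
P(Q=M)=P(Q=-M)\ge\tfrac12-N^{-c}. \tag{2.4}
$$
*The same holds for a weight $e^{-NV}d^2z$ on $\mathbb C$, where $V$ is an even real polynomial in $\operatorname{Re}z$ and $\operatorname{Im}z$ which depends on $N$.*

**Theorem 2.** *Let $\beta>0$, let $K\subset\mathbb C$ be compact and let $f\in C^2(\mathbb C)$ be real. There is $C=C(\beta,K,f)$ such that for all $N\ge2$, all weights on $K$ and all $t\ge0$,*
$$
P\big(|X_f-\mathbb E X_f|\ge C\log N+t\big)\le e^{-t/C}. \tag{2.5}
$$

On $E$, the variable $Q$ is a smooth linear statistic. Hence for $\beta\ge\beta_0$ and large $N$ the two theorems give
$$
c\,\frac{(\log N)^2}{N^2}\ \le\ \sup_{\sigma\text{ even on }E}\big|\rho_c(E_+\times E_-)\big|\ \le\ C\,\frac{(\log N)^2}{N^2}. \tag{2.6}
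$$

**Theorem 3.** *Let $\beta\ge\beta_0$ and $\omega(N)\to\infty$. In the space of even continuous real functions on $E$ with the uniform norm, there is a dense $G_\delta$ set of $V$ with the following property. For the weights $e^{-NV}d^2z$ on $E$, there are $N_k\to\infty$ and $M_k\ge\log N_k/\omega(N_k)$ such that, at $N=N_k$,*
$$
P(Q=M_k)=P(Q=-M_k)\to\tfrac12 .
$$

Theorem 1 is derived in Sections 3–6, Theorem 2 in Section 7 and Theorem 3 in Section 8. In Sections 3–6, $C$ and $c$ denote absolute positive constants unless otherwise stated.

## 3. The Weight

For a set $S$ of $2N_0$ *sites*, consider $N_0$ eigenvalues with the weight
$$
\sigma=\sum_{z\in S}w(z)\delta_z,\qquad w(z)=\prod_{z'\in S\setminus\{z\}}|z-z'|^{-\beta/2}. \tag{3.1}
$$
Put $\tau_z=1$ if $z$ is occupied and $\tau_z=-1$ otherwise. The law of $\tau$ is proportional to $e^{-b\mathcal H(\tau)}$, where
$$
b=\frac\beta4,\qquad \mathcal H(\tau)=-\sum_{\{z,z'\}}\tau_z\tau_{z'}\log|z-z'|,\qquad \sum_z\tau_z=0. \tag{3.2}
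$$
This law is unchanged by a similarity of the plane. A system of charges with sum zero is called *neutral*.

We use a small absolute constant $\eta$, large absolute constants $A$ and $A'$, and a large constant $L$ depending on $E$. They are chosen in Section 6. We assume $b\ge1$. The integer $D$ is large compared with all of these. Choose powers of two $\epsilon$ and $\ell$, and an integer $M$ of either prescribed parity, with
$$
\Lambda:=\log\frac1\epsilon\in[AD,AD+1],\qquad \log\ell\in[A'b\Lambda,A'b\Lambda+1],\qquad \frac DL\le M\le\frac DL+2. \tag{3.3}
$$
Put $n=\ell^7$.

**The rod.** The standard rod is the segment $[\epsilon,3-\epsilon]$. Divide it into *windows* of length $1/\ell$, and these into *cells* of length $1/n$. Let $\theta(x)=2/3$ on $[1,2]$, let $\theta=1/3$ on the rest of the rod, and let $\theta=0$ outside.

Each cell contains two sites, placed symmetrically about its centre at mutual distance $\theta/n$. Let $\chi$ be the indicator of the union of the intervals between these pairs. Then $\chi-\theta$ has mean zero on every cell. The jumps of $\theta$ are
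$$
+\tfrac13\ \text{ at }\epsilon\text{ and }1,\qquad -\tfrac13\ \text{ at }2\text{ and }3-\epsilon. \tag{3.4}
$$

**The network.** Take the following copies of the standard rod, where $\mathrm i=\sqrt{-1}$:
$$
\begin{aligned}
\mathsf H_{pq}&=3p+q+3\mathrm iq+[\epsilon,3-\epsilon], &&0\le p<D,\ \ 0\le q<D,\\
\mathsf V_{pq}&=3p+q+2+3\mathrm iq+\mathrm i[\epsilon,3-\epsilon], &&0\le p<D,\ \ 0\le q<D-1.
\end{aligned}\tag{3.5}
$$
They lie in the square $[0,4D]^2$. The pairs
$$
(\mathsf H_{pq},\mathsf H_{p+1,q}),\qquad(\mathsf H_{pq},\mathsf V_{pq}),\qquad(\mathsf V_{pq},\mathsf H_{p,q+1})
$$
are called *junctions*. At each junction a positive jump (3.4) of one rod lies at distance $\epsilon$ or $2\epsilon$ from a negative jump of the other. All other pairs of rods are at distance at least $1$.

Add the $M$ *reservoir sites* $10D(1+\mathrm i)+k$, with $1\le k\le M$. Translate the network and its reservoir by $LD$, and adjoin their images under $z\mapsto-z$. This defines $S$. It has diameter at most $3LD$, and
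$$
N_0\equiv M\pmod 2,\qquad \log N_0\le CbD. \tag{3.6}
$$

**Splitting the energy.** Call each rod and each reservoir site an *object*. On closed discs $B$ with centre $\zeta$ and radius $t\ge1/(10n)$, use the measure
$$
dB=\pi^{-1}t^{-3}\,d^2\zeta\,dt .
$$
Let $z\ne z'$ be sites. The centres of the discs of radius $t$ containing both fill an area $\pi t^2+O(t|z-z'|)$. By scaling, the discs of radius at most $t_1$ containing both therefore have mass
$$
\log t_1-\log|z-z'|+c_1+o(1)\qquad(t_1\to\infty),
$$
where $c_1$ is an absolute real constant.

A disc is *private* to an object if it meets that object and no other. Private discs have finite total mass, because for large $t$ their centres fill an area $O(t)$. For any two sites, equal or not, define
$$
u(z,z')=\lim_{t_1\to\infty}\Big[\operatorname{mass}\{B\ni z,z':\ B\text{ not private},\ t\le t_1\}-\log t_1-c_1\Big].
$$
This kernel has three properties.

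* If $z$ and $z'$ belong to different objects, then $u(z,z')=-\log|z-z'|$.
* For neutral $\tau$, $\ \langle\tau,u\tau\rangle=\int_{\text{not private}}\tau(B)^2\,dB\ge0$, where $\tau(B)$ is the charge in $B$.
* For a reservoir site, $0\le u(z,z)\le C$. Indeed $u(z,z)\ge u(z,z')=0$ for a neighbour $z'$, and discs of radius less than $1/2$ containing $z$ are private.

Since $\tau_z^2=1$, diagonal terms are constant, and
$$
\mathcal H(\tau)=\sum_{\text{rods }i}\mathcal H_i(\tau_i)+\tfrac12\langle\tau,u\tau\rangle+\text{const},\qquad
\mathcal H_i=\tfrac12\int_{\text{private to }i}\tau_i(B)^2\,dB. \tag{3.7}
$$
Here $\tau_i$ is the restriction of $\tau$ to rod $i$. Let $P_i$ be the probability proportional to $e^{-b\mathcal H_i}$ on all configurations of that rod, neutral or not.

## 4. Percolation

**Lemma 1.** *For every $\gamma>0$ there is $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$ and all large powers of two $\ell$. Take an interval of integers consisting of at most $4\ell$ windows of $\ell^6$ points. Join each pair with $0<|k-l|<\ell$ independently with probability $1-e^{-\kappa/(k-l)^2}$. With probability at least $1-\ell^{-3}$ there is a connected component $G$ such that $\operatorname{dist}(k,G)^2$ has average at most $\gamma$ on every window.*

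*Proof.* Put $t'=t-\lfloor t/3\rfloor$ and $m=m_t=2^{t-t'}$. Define $\alpha_t=1$ for $t\le t_0$, and $\alpha_t=\alpha_{t'}-2m_t^{-1/2}$ for $t>t_0$. Fix $t_0$ so large that every $\alpha_t\ge0.9$.

Call an interval of $2^t\le\ell$ points *dense* if the graph induced on it has a component with at least $\alpha_t2^t$ points, its *large component*. Let $p_t$ be the probability that it is not dense. Nearest neighbour edges give $p_t\le2^te^{-\kappa}$. We claim that for large $\kappa$,
$$
p_t\le2^{-10t}. \tag{4.1}
$$

For $t\le t_0$ this is clear. For $t>t_0$, divide the interval into $m$ main blocks of $2^{t'}$ points. Consider also the $m-1$ blocks shifted by half a block. The large components of two overlapping dense blocks intersect. By induction and independence, the probability that some two disjoint blocks both fail to be dense is at most
$$
(2m)^2\,2^{-20t'}\le\tfrac12\,2^{-10t}.
$$

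Suppose that this does not happen. We can then delete one main block, with the shifted blocks overlapping it, so that all remaining blocks are dense. On each side of the deleted block the large components are joined together.

If one side has fewer than $\sqrt m$ main blocks, the other side alone supplies $\alpha_t2^t$ connected points. Otherwise it suffices to join the two sides. Condition on the edges shorter than $2^{t'}$, which determine all the preceding choices. The edges between the two sides are longer, so the probability that the two components are not joined is at most
$$
\exp\Big(-0.81\,\kappa\sum_{1\le i,j\le\sqrt m}(i+j+1)^{-2}\Big)\le e^{-c\kappa t}\le\tfrac12\,2^{-10t}.
$$
This proves (4.1).

Except with probability $8\ell^6\cdot\ell^{-10}$, all main and shifted blocks of $\ell$ points in the whole interval are dense. Their large components then lie in one component $G$. Put
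$$
Y(k)=\sum_{2^t\le\ell}4^{t+1}\,\mathbf 1\{\text{the dyadic interval of }2^t\text{ points containing }k\text{ is not dense}\}.
$$
If a dyadic interval and its parent are dense, their large components intersect. Considering the largest interval containing $k$ that is not dense, we obtain $\operatorname{dist}(k,G)^2\le Y(k)$. If there is no such interval, then $k\in G$.

The two bounds on $p_t$ give $\mathbb EY(k)\le\gamma/2$ for large $\kappa$. The averages of $Y$ over distinct main blocks of $\ell$ points are independent and lie in $[0,6\ell^2]$. A window contains $\ell^5$ such blocks. By Hoeffding's inequality its average exceeds $\gamma$ with probability at most $e^{-\gamma^2\ell/72}$. A union bound completes the proof. ∎

## 5. A Single Rod

Use the coordinate of the standard rod, and define the height
$$
h(x)=\sum_{z\le x}\tau_z ,
$$
where the sum runs over the sites of the rod. The height is odd at the centres of cells and even at their endpoints.

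A configuration is *good with sign* $s=\pm1$ if $h(+\infty)=0$ and $(h-s\chi)^2$ has average at most $\eta^2$ on every window. Otherwise it is *bad*. Adjoin one window without sites at each end of the rod, and let
$$
T(h)=\max_{\text{windows }W}\Big(\ell\int_W h^2\,dx\Big)^{1/2}.
$$
This is a seminorm, $|h(+\infty)|\le T$, and good configurations have $T\le2$.

**Lemma 2.** *For every $\eta\in(0,1/10)$ there is $b_0$ such that, for $b\ge b_0$ and large $D$, every rod satisfies*
$$
P_i(\text{bad})\le3\ell^{-3},\qquad \mathbb E_i\big[\ell^{(T+1)/12};\ \text{bad}\big]\le\ell^{-1}. \tag{5.1}
$$

*Proof.* A disc which cuts the line of the rod in $[x,y]$ contains the charge $h(y)-h(x)$. Hence
$$
\mathcal H_i=\iint_{x<y}(h(x)-h(y))^2\,J(dx,dy) \tag{5.2}
$$
for a finite positive measure $J$.

Suppose that $[x,y]$ contains a site and that $r=y-x\in[2/(3n),\ell/n]$. A disc with this chord whose centre is at height $|v|\le r/2$ has radius $t=(v^2+r^2/4)^{1/2}$, and is private. Since $d^2\zeta\,dt=(r/4t)\,dx\,dy\,dv$, at such points
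$$
J(dx,dy)\ge\frac{dx\,dy}{2\pi}\int_{-r/2}^{r/2}\frac{r\,dv}{4t^4}\ge\frac{dx\,dy}{2\pi r^2}. \tag{5.3}
$$

*Order.* Fix a level $\nu\in\{-1,0,1\}$ and condition on the function $|h-\nu|$. The remaining variables are the signs of $h-\nu$ on its excursions, the maximal intervals on which it does not vanish. By (5.2) they form a ferromagnetic Ising model. For $\nu=\pm1$ the sign of the leftmost excursion is prescribed, which only fixes the global flip.

For $\nu=0$, consider the lattice of cell centres. For $\nu=\pm1$, consider the lattice of cell endpoints, continued through the two adjoined windows. Number the lattice by consecutive integers. Within distance $1/(6n)$ of a lattice point, $h$ is constant and $|h-\nu|\ge1$. By (5.3), two lattice points in different excursions with $|k-l|<\ell$ contribute at least
$$
K_{kl}=\frac{b}{16\pi(k-l)^2}
$$
to the Ising coupling between those excursions.

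In the random cluster representation of a ferromagnetic Ising model [17, 25], spins are constant on clusters. An edge of coupling $K$ is open, given all other edges, with probability at least $\tanh K\ge1-e^{-K}$. We may therefore couple $h$ with the percolation of Lemma 1, with $\kappa=b/(16\pi)$, so that the sign of $h-\nu$ is constant on components.

Apply Lemma 1, with $\gamma<1$, at each of the three levels. Except with probability $3\ell^{-3}$, we obtain sets $G_\nu$ as in that lemma on which $h-\nu$ has constant sign.

The set $G_1$ meets both adjoined windows, and $h=0$ on the left one. Hence $h\le0$ on $G_1$, and $h(+\infty)\le0$. Likewise $h\ge0$ on $G_{-1}$, and $h(+\infty)\ge0$. Thus the rod is neutral. The height changes by at most $2$ per cell, so at a cell endpoint $k$,
$$
|h(k)|\le2\operatorname{dist}(k,G_1)+2\operatorname{dist}(k,G_{-1}).
$$
Let $s$ be the sign of $h$ on $G_0$. At a cell centre $k'$ next to the endpoint $k$,
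$$
1-2\operatorname{dist}(k',G_0)\le s\,h(k')\le1+|h(k)|.
$$
So $(h-s\chi)^2$ has average at most $C\gamma$ on every window. Taking $\gamma=\eta^2/C$ proves the first bound in (5.1).

*Tails.* We use [22, Theorem 1.2]. It states that if $f_1,\dots,f_4:\mathbb Z^m\to[0,\infty)$ satisfy
$$
f_1(g)f_2(g')\le f_3\big(\lfloor\tfrac{g+g'}2\rfloor\big)\,f_4\big(\lceil\tfrac{g+g'}2\rceil\big)
$$
for all $g,g'$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

Encode a configuration by $g_k$, the number of occupied sites among the first $k$. After the $k$-th site, $h=2g_k-k$. The two rounded averages of $g$ and $g'$ have increments in $\{0,1\}$, so they are again configurations. Their heights are
$$
h^\pm=\tfrac12(h+h')\pm e,\qquad e=(g-g')\bmod2\in\{0,1\}.
$$
Let $a,a',a^\pm$ be the increments of $h,h',h^\pm$ between two points. Then $a^++a^-=a+a'$. Also $|a^+-a^-|\le|a-a'|$: the left side is $0$ or $2$, and it is $2$ only if the increment of $g-g'$ is odd. By (5.2),
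$$
P_i(h)P_i(h')\le P_i(h^+)P_i(h^-).
$$

If $T(h)>2t+4$ and $T(h')\le2$, then $T(h^\pm)>t$. Taking $f_1,\dots,f_4$ to be $P_i$ restricted to the corresponding events, we get
$$
P_i(T>2t+4)\,P_i(T\le2)\le P_i(T>t)^2 .
$$
We know that $2P_i(T>2)\le\ell^{-2}$. Iteration gives
$$
2P_i(T>6\cdot2^k-4)\le\ell^{-2\cdot2^k}\qquad(k\ge0).
$$
The expectation in (5.1) is therefore at most $3\ell^{1/4-3}+\frac12\sum_{k\ge0}\ell^{-2^k}\le\ell^{-1}$. ∎

## 6. Symmetry Breaking

For any configuration of a rod, summation by parts gives
$$
\sum_z\tau_zf(z)=h(+\infty)f(3-\epsilon)-\int_{\rm rod}hf'\,dx. \tag{6.1}
$$
Let $r$ denote the distance between two points on different objects. Let $\delta(x)$ be the distance from a point $x$ of a rod to the other objects. Both are at least $\epsilon\gg1/\ell$, so both are nearly constant on a window. From (3.5) and $\Lambda\ge D$,
$$
\sum_{j\not\ni z}\int_j\frac{dy}{|z-y|}\le C\Lambda,\qquad
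\sum_{j\ne i}\int_i\!\int_j\frac{dx\,dy}{r^2}\le C\Lambda,\qquad
\int_i\frac{dx}{\delta(x)}\le C\Lambda, \tag{6.2}
$$
where $z$ is any point of an object and $i,j$ are rods. In these estimates each junction contributes $O(\Lambda)$. The distant rods contribute $O(D)$ to the first sum and $O(\log D)$ to the second.

For a neutral reservoir configuration we may replace $-\log r$ by $\log(3LD/r)\ge0$. For $z$ on any object,
$$
\sum_{z'\ne z\text{ in the reservoirs}}\log\frac{3LD}{|z-z'|}\le CM\log L\le CD\,\frac{\log L}L . \tag{6.3}
$$

**(a) All rods are good.** Let $\tau^0$ consist of good configurations on some of the rods, zero on the others, and a neutral configuration on the two reservoirs. By (6.1)–(6.3), its potential $u\tau^0$ is at most $C\Lambda$ in absolute value on the reservoirs and on the remaining rods. The same estimates show that any configuration $\tau_i$ of a remaining rod satisfies
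$$
|\langle\tau_i,u\tau^0\rangle|\le C\Lambda\,T_i , \tag{6.4}
$$
where $T_i$ is its value of $T$. This also holds if $\tau^0$ is zero on the reservoirs.

For a good rod we also need its own contribution. The centres of the circles of radius $t$ crossing a line element $dx$ fill an area $4t\,dx$, counted with multiplicity. A disc whose boundary passes through the point $x$ of the rod is private unless $t\ge\delta(x)/2$. Since $h$ vanishes off the rod,
$$
\langle\tau_i,u\tau_i\rangle\le2\int_i h(x)^2\int_{\delta(x)/2}^\infty\frac{4t\,dt}{\pi t^3}\,dx\le C\Lambda. \tag{6.5}
$$

Now let $\tau$ be a neutral configuration whose set of bad rods is $\mathcal B\neq\emptyset$. These rods carry a total charge $k$ with $|k|\le\sum_{\mathcal B}T_i$, so the reservoirs carry $-k$. Flip $|k|/2$ reservoir spins, chosen by a fixed rule, to make the reservoirs neutral. Erase the bad rods and call the result $\tau^0$. Positivity of $u$ on the neutral system $\tau-\tau^0$ gives
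$$
\langle\tau,u\tau\rangle\ge\langle\tau^0,u\tau^0\rangle+2\langle\tau-\tau^0,u\tau^0\rangle\ge\langle\tau^0,u\tau^0\rangle-C\Lambda\sum_{\mathcal B}T_i .
$$
Fill the erased rods with arbitrary good configurations and call the result $\tau^1$. By (6.4) and (6.5),
$$
\langle\tau^1,u\tau^1\rangle\le\langle\tau^0,u\tau^0\rangle+C\Lambda|\mathcal B|.
$$
If $A'\ge3$ is large enough, (3.3) now gives
$$
e^{-b\langle\tau,u\tau\rangle/2}\le e^{-b\langle\tau^1,u\tau^1\rangle/2}\prod_{i\in\mathcal B}\ell^{(T_i+1)/12}. \tag{6.6}
$$

Multiply (6.6) by $\prod_iP_i(\tau_i)$, average the fillings with the laws $P_i(\,\cdot\mid\text{good})$, and sum over $\tau$. There are at most $4^M$ original reservoir configurations. By (3.7) and Lemma 2,
$$
P(\text{the set of bad rods is }\mathcal B)\le4^M(2/\ell)^{|\mathcal B|}\,P(\text{all rods are good}).
$$
There are at most $4D^2$ rods, and $\ell\ge e^{3D}$. Hence all rods are good except with probability $e^{-D}$. We work on this event from now on.

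**(b) The rods of a network have a common sign.** By (6.1), two good rods interact with energy
$$
I_{ij}=-\iint h_i(x)h_j(y)\,\partial_x\partial_y\log r\ dx\,dy.
$$
The kernel is bounded by $r^{-2}$, and its derivatives by $2\epsilon^{-1}r^{-2}$. In each variable, replace $h$ by $s\chi$ using goodness. Then replace $\chi$ by $\theta$ using the zero mean on cells. The error is at most
$$
C\Big(\eta+\frac1{\epsilon n}\Big)\iint\frac{dx\,dy}{r^2}.
$$
The main term is $s_is_j$ times the interaction of the point charges (3.4). At a junction this interaction equals $-\Lambda/9+O(1)$. We fix $\eta$ so small that
$$
s_is_jI_{ij}\le-\Lambda/10\qquad\text{at every junction.} \tag{6.7}
$$
Lemma 2 now determines $\beta_0=4\max(b_0,1)$.

For any other pair in the same network, with labels $(p,q)$ differing by $(k,l)$, we have $|I_{ij}|\le C/(1+k^2+l^2)$. The interaction of one rod with the other network and with both reservoirs is at most $C$.

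Suppose that $m\ge1$ junctions of a network are *broken*, meaning that their rods have opposite signs. Let $\mathcal A$ be the set of its rods with the minority sign. Join each ordered pair of rods by a path of junctions which first changes $p$ and then $q$, passing between $\mathsf V_{pq}$ and $\mathsf H_{pq}$ at the ends if necessary.

For fixed $(k,l)$ and fixed types of rod, these paths are translates of one another. A given junction therefore lies on at most $C(1+|k|+|l|)$ of them. Every path from $\mathcal A$ to its complement contains a broken junction, so
$$
\frac{|\mathcal A|}4\le\sum_{i\in\mathcal A,\ j\notin\mathcal A}\frac1{1+k^2+l^2}\le Cm\sum_{|k|,|l|<D}\frac{1+|k|+|l|}{1+k^2+l^2}\le CmD. \tag{6.8}
$$
The first inequality holds because at least $D^2/2$ rods of the network lie outside $\mathcal A$.

Reverse all spins on the rods of $\mathcal A$. This preserves neutrality, goodness and the internal energy of each rod. By (6.7) and (6.8) it lowers $\mathcal H$ by at least
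$$
m(\Lambda/5-CD)\ge mD,
$$
once $A$ is large. The image and the set of broken junctions determine the original configuration up to two choices. The probability that either network has a broken junction is thus at most
$$
4\sum_{m\ge1}(CD^2e^{-bD})^m\le e^{-D/2}.
$$

**(c) The reservoirs follow the networks.** Let $s_+$ and $s_-$ be the signs of the two networks. For a reservoir site $z$, let $s(z)$ be the sign of the network on its side.

On the right side, a rod with direction $e\in\{1,\mathrm i\}$ and points $\zeta(x)$ creates at $z$ the potential
$$
-\int h(x)\operatorname{Re}\frac e{z-\zeta(x)}\,dx .
$$
The real and imaginary parts of $z-\zeta(x)$ lie in $[6D,11D]$. The real part in the integrand is therefore at least $c/D$, and it is nearly constant along the rod. Moreover $s\,h$ has average at least $1/3-\eta$ on each window. Summing over the rods, and using the mirror image on the left, we obtain
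$$
\mathcal H=\mathcal H_{\rm int}-\sum_{z\in\text{reservoirs}}a(z)s(z)\tau_z+\mathcal H',\qquad a(z)\ge c_0D, \tag{6.9}
$$
with an absolute $c_0>0$. Both $a(z)$ and the internal energy $\mathcal H_{\rm int}$ of the networks are unchanged when a whole network is reversed.

The remainder $\mathcal H'$ has three parts.

* The interaction between the two networks is at most $CD^2/L^2$.
* The interaction of a reservoir site with the opposite network is at most $CD/L$.
* The interaction of a reservoir site with the other reservoir sites is bounded by (6.3).

Suppose that exactly $j\ge1$ reservoir sites have $\tau_z\ne s(z)$. If $s_+=-s_-$, reverse these $j$ spins. If $s_+=s_-$, neutrality forces $j=M$. In this case reverse the left network and then set $\tau_z=s(z)$ on both reservoirs.

In either case the new configuration is neutral. The second term of (6.9) falls by at least $2c_0Dj$, while $\mathcal H'$ changes by at most $CDj(\log L)/L$. For large $L$ the energy thus falls by at least $c_0Dj$. An image has at most $2(2M)^j$ preimages with a given $j$. These configurations therefore have total probability at most
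$$
2\sum_{j\ge1}(2Me^{-bc_0D})^j\le e^{-cD}.
$$

Outside the three exceptional events, one reservoir is full, the other is empty and every rod is neutral. Consequently
$$
P(|Q|=M)\ge1-e^{-cD}. \tag{6.10}
$$

**(d) Proof of Theorem 1.** Multiply $S$ by $z_0/(LD)$, where $z_0$ is the centre of $E_+$. For large $L$, the two halves of $S$ then lie in the interiors of $E_\pm$. Given $N$, take $M\equiv N\pmod2$ and $D=\lfloor c'\log N\rfloor$. By (3.6), a small $c'=c'(\beta)$ ensures that $N_0\le N^{1/3}$.

Choose a symmetric set of $N-N_0$ further points $y$ in the interior of $E$, and use the even weight
$$
\sum_{z\in S}w(z)\prod_y|z-y|^{-\beta}\,\delta_z+t\sum_y\delta_y .
$$
As $t\to\infty$, all the points $y$ become occupied and the other $N_0$ eigenvalues acquire the law (3.2). Together with (6.10) and symmetry, this proves (2.4).

For the polynomial version, let $\Pi$ be the monic polynomial with simple zeros at the atoms $a$ of this weight. Put
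$$
NV=t'|\Pi(z)|^2+|g(z)|^2
$$
with an even polynomial $g$. By Laplace's method, as $t'\to\infty$,
$$
t'e^{-NV}d^2z\ \longrightarrow\ \pi\sum_a e^{-|g(a)|^2}|\Pi'(a)|^{-2}\delta_a
$$
against continuous functions of polynomial growth. Choose $g$ by interpolation so that the limit is proportional to the given weight, and take $t'$ large. ∎

## 7. Correlation Functions

**(a) Proof of Theorem 2.** We may assume that $f$ has compact support. Take two independent configurations $\lambda$ and $\lambda'$, and write $\Delta$ for the Vandermonde determinant. Let $\Gamma_{ij}$ be the factor by which $|\Delta(\lambda)\Delta(\lambda')|$ changes when $\lambda_i$ and $\lambda'_j$ are exchanged. The exchange preserves $\sigma^{\otimes2N}$, so $\mathbb E\,\Gamma_{ij}^\beta\le1$. Hence $\Gamma=\max\Gamma_{ij}$ satisfies
$$
\mathbb E\,\Gamma^\beta\le N^2. \tag{7.1}
$$

Consider the rational function
$$
\Phi(z)=\prod_i\frac{z-\lambda_i}{z-\lambda_i'},
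$$
with common factors cancelled. Its zeros $x$ and poles $y$ are almost surely simple. Let $A_y$ be the residue of $\Phi$ at $y$, and $B_x$ the residue of $1/\Phi$ at $x$. The factor for the exchange of $x$ and $y$ is $|A_yB_x|/|x-y|^2$, so
$$
|A_yB_x|\le\Gamma|x-y|^2 .
$$
Multiplying the identity $0=\Phi(x)=1+\sum_yA_y/(x-y)$ by $B_x$ gives $|B_x|\le N\Gamma\operatorname{diam}K$. The same bound holds for $|A_y|$. The partial fractions of $\Phi$ and $1/\Phi$ then give
$$
\big|\log|\Phi(z)|\big|\le\log\Big(1+N\Gamma\operatorname{diam}K\sum_{a}\frac1{|z-a|}\Big), \tag{7.2}
$$
where $a$ runs over the at most $2N$ zeros and poles.

Now use
$$
X_f-X_f'=\frac1{2\pi}\int\nabla^2f\,\log|\Phi|\,d^2z .
$$
The integral $\int|\nabla^2f|\,|z-a|^{-1}d^2z$ is bounded uniformly in $a$. By (7.2) and concavity of the logarithm,
$$
|X_f-X_f'|\le C_1\log(1+C_2N^2\Gamma).
$$
With (7.1) and Jensen's inequality in $\lambda'$, this gives
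$$
\mathbb E\exp\big(\beta|X_f-\mathbb EX_f|/C_1\big)\le C_3N^{2\beta+2}.
$$
Markov's inequality proves (2.5). ∎

**(b) Comparison with $\beta=2$.** Here no logarithm occurs, by the planar form of a standard argument (see [5] for the line). Let $K_N$ be the projection in $L^2(\sigma)$ onto polynomials of degree less than $N$. For a Lipschitz function $f$,
$$
\operatorname{Var}X_f=\tfrac12\iint|f(\mu)-f(\nu)|^2|K_N(\mu,\nu)|^2\,d\sigma\,d\sigma\le\|f\|_{\rm Lip}^2\,\|(1-K_N)zK_N\|_{HS}^2 .
$$
The last operator has rank at most one. Its squared norm is at most $\max_K|z|^2$, and on the real line it is the recursion coefficient $R_N$ of [2]. Thus Theorem 1 is false at $\beta=2$.

## 8. Fixed Potentials

We prove Theorem 3. Let $\mathcal O_k$ be the set of even continuous $V$ for which
$$
P(|Q|=M)>1-1/k
$$
for some $N\ge k$ and some $M\ge\log N/\omega(N)$. This set is open. By Baire's theorem it suffices to show that it is dense. We do so by trapping almost all the eigenvalues in narrow, shallow wells, and giving the rest the weight (3.1).

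Fix $V_0$ and $\delta>0$, and put $\xi=\delta/10$. Constants may now depend on $V_0,\delta,\beta$ and $E$.

For a continuous field on a union of closed discs, the equilibrium measure $\mu$ has a continuous potential $U(z)=\int\log|z-z'|\,d\mu(z')$. After a constant is added to $V_0$, one has $V_0\ge\beta U$ on $E$, with equality on the support of $\mu$ [26, Chapter I]. By uniqueness $\mu$ is even.

Contract each half of $\mu$ slightly towards the centre of its disc, and mollify it. We may then assume that $\mu$ has a smooth even density supported in the interior of $E$, and that
$$
V_0\ge\beta U-\xi\ \text{ on }E,\qquad |V_0-\beta U|\le\xi\ \text{ on }\operatorname{supp}\mu. \tag{8.1}
$$

For large $N$, place the set $S$ of Section 6(d) in a fixed symmetric pair of discs inside $\operatorname{supp}\mu$. Then $N_0\le N^{1/3}$, the number $N'=N-N_0$ is even, and $M\ge c\log N\ge\log N/\omega(N)$. The sites are at least $1/N$ apart, so $|\log w(z)|\le CN_0\log N$.

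Choose a symmetric set of $N'$ points $y$ in $\operatorname{supp}\mu$ whose empirical measure tends to $\mu$. Since $\mu$ has bounded density, we can take them at least $cN^{-1/2}$ apart and at least $1/N$ from $S$. The separation makes the logarithmic singularities uniformly integrable. Therefore, uniformly on $E$,
$$
\sum_{y\ne y(z)}\log|z-y|=NU(z)+o(N), \tag{8.2}
$$
where $y(z)$ is a nearest point to $z$.

Put $\Pi(z)=\prod_y(z-y)$ and $r=e^{-\delta N}$. For each point $a$ among the $y$ and the sites, let $\psi_a\le r^{-2}$ be a continuous radial probability density supported within distance $r$ of $a$, using the same profile for all $a$. Define $V$ by
$$
e^{-NV}=e^{-NV_0}+\sum_y\frac{e^{2\delta N}}{|\Pi'(y)|^{\beta}}\,\psi_y+\sum_{z\in S}\frac{e^{\delta N}w(z)}{|\Pi(z)|^{\beta}}\,\psi_z. \tag{8.3}
$$
This potential is even and continuous. By (8.1) and (8.2), $0\le V_0-V\le5\delta$ for large $N$.

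Let $F(z)$ be the row vector with entries $\Pi(z)/(z-y)$ and $\Pi(z)z^j$, for all $y$ and $0\le j<N_0$. These polynomials form a basis in degree less than $N$. So $\det[F(\lambda_i)]$ is a constant multiple of the Vandermonde determinant. Expand
$$
\frac1{N!}\int|\det[F(\lambda_i)]|^\beta\prod_i e^{-NV(\lambda_i)}d^2\lambda_i
$$
by assigning each eigenvalue to one term of (8.3). Call the terms $\psi_a$ *wells*.

The *main terms* have one eigenvalue in each well $y$, and the others in distinct wells of $S$. If these wells form the set $S'$, the contribution is
$$
(1+o(1))\,e^{2\delta NN'+\delta NN_0}\,|\Delta(S')|^\beta\prod_{z\in S'}w(z), \tag{8.4}
$$
uniformly in $S'$. Thus the main terms reproduce the law (3.2), and their sum is at least
$$
\exp\big(2\delta NN'+\delta NN_0-CN_0^2\log N\big).
$$

For the other terms use Hadamard's inequality. If a well is occupied more than once, first subtract the row of one of its eigenvalues from the rows of the others. The factors contributed by the rows are then bounded as follows.

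* The first eigenvalue in a well $y$ contributes $e^{2\delta N}(1+re^{o(N)})$, since $F(y)/\Pi'(y)$ is a unit vector.
* A first eigenvalue in a well of $S$, summed over $S$, contributes at most $e^{\delta N+CN_0\log N}$.
* A further eigenvalue in an occupied well, summed over all wells, contributes at most $e^{2\delta N+o(N)}r^\beta\le1$.
* An eigenvalue assigned to $e^{-NV_0}$ contributes at most $e^{2\xi N}$, by (8.1) and (8.2).

Note that $N_0^2\log N=o(N)$. Relative to the main terms, the terms with exactly $j\ge1$ empty wells $y$ are therefore at most
$$
e^{o(N)}\big(2Ne^{-\delta N+CN_0\log N}\big)^j .
$$
The remaining terms with $j=0$ contain a factor of the third or fourth kind. Their relative size is at most $e^{-(\delta-2\xi)N+o(N)}$. All these errors are summable and tend to zero.

By (6.10), $P(|Q|=M)\to1$. Hence $V\in\mathcal O_k$ for large $N$. Since $\delta$ was arbitrary, $\mathcal O_k$ is dense. ∎

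## 9. Conclusion

The universal two cut correlators of [2] are of order $N^{-2}$. For complex eigenvalues this order persists for all weights on a fixed compact set when $\beta=2$. For $\beta\ge\beta_0$ it fails, and the largest correlator between two symmetric discs has exactly the order $(\log N)^2/N^2$. The extremal order is reached by a spontaneous choice of droplet, with a law concentrated on two distant values.

The two bounds have a common origin. By (7.2), a potential difference much larger than $\log N$ between two replicas makes an exchange of eigenvalues highly favourable. In the example, the rods sustain a voltage of this order.

The potentials used here are very irregular, and nothing in the construction contradicts the results for fixed smooth potentials. The constant $\beta_0$ is not explicit, and the range $2<\beta<\beta_0$ remains open. It is also open how regular a fixed potential can be while still breaking the symmetry.
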